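# The last vertex of a polytope can be generated in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we are given a bounded polyhedron by $m$ linear inequalities, and a list $X$ that is promised to contain all but at most $k$ of its vertices. We show that the list can be completed with $N^{k+\operatorname{polylog} N}$ linear programs, where $N=m+|X|+k$. Nothing is assumed about the dimension, the degeneracy or the coefficients. For unbounded polyhedra the same task is NP-hard under randomized reductions already for $k=1$, so the two cases differ unless NP has randomized quasi-polynomial algorithms. The proof rests on a property of all polytopes with at most $N$ vertices and facets: a vertex either lies in the face spanned by $\operatorname{polylog} N$ of its neighbors, or there are $\operatorname{polylog} N$ facets whose intersection contains none of its non-neighbors. We also generate all vertices in incremental quasi-polynomial time, with no promise on the list, when the nonzero slacks at the vertices lie in a given range of polylogarithmic ratio. The complexity of vertex enumeration for general polytopes is not settled here.

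**keywords** polytope, polyhedron, polytope-polyhedron problem, vertex enumeration, facet enumeration, quasi-polynomial time, uniform convexity

## 1 Introduction and Main Results

Let $P=\{x\in\mathbb R^d \mid Ax\le b\}$ be a *polytope*, that is, a bounded polyhedron, given by $m$ rational inequalities, and let $V$ be its vertex set. Given a subset $X\subseteq V$, we call its members *listed* and the other vertices *new*. We consider the problem of finding a new vertex or concluding that $X=V$. This is the incremental form of vertex enumeration, and its decision version is the polytope-polyhedron problem of Lovász [1992]. We denote by $L$ the bit size of $A$, $b$ and $X$. A bound of the form $2^{\operatorname{polylog} N}$ is called *quasi-polynomial* in $N$.

Khachiyan et al. [2005] proved that the decision problem is NP-complete if $P$ may be unbounded, and left the bounded case open. Their method hides a few vertices behind an easily listed family, and it can be made to hide exactly one (see Section 1.1). Our main result says that in a polytope a few vertices cannot be hidden so well.

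**Theorem 1** *There is a deterministic algorithm which, given a polytope $P$ by $m$ inequalities, a set $X\subseteq V$, and integers $k\ge 0$ and $N\ge\max(m,|X|,2)$, runs in time*
$$N^{\,k+O(\log^{146}N)}\operatorname{poly}(L)$$
*and has the following property. If $|V|\le N$, and some new vertex has at most $k$ new neighbors in the graph of $P$, then the algorithm returns a new vertex.*

The algorithm never returns anything but a new vertex. Running it repeatedly gives the following.

**Corollary 1** *If at most $k$ vertices of a polytope are promised to be missing from $X$, then all of them can be generated, and in particular $X=V$ can be decided, in time $N^{k+O(\log^{146}N)}\operatorname{poly}(L)$, where $N=m+|X|+k$.* □

We have not tried to reduce the exponent. The result classifies the problem and is not meant for computation.

Our second result needs no promise on the list, but restricts the polytope. By the *slacks* of a vertex $v$ we mean the components of $b-Av$.

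**Theorem 2** *Suppose that an integer $K$ is given such that every slack of every vertex of the polytope $P$ is either $0$ or in $[1,K]$. Then for every $X\subseteq V$ we can find a new vertex, or conclude that $X=V$, in time $N^{O(K\log^3N)}\operatorname{poly}(L)$, where $N=m+|X|$.*

This covers every polytope $\{x\ge0\mid Dx=e\}$ with vertices in $\{0,1,\dots,K\}^d$, whatever the matrix $D$ is. After scaling, it also covers those with vertices in $\{0,\frac12,1\}^d$.

Let us stress that neither theorem enumerates the vertices of an arbitrary polytope in quasi-polynomial time. During an enumeration every new vertex may have many new neighbors, and then Theorem 1 does not apply with a small $k$.

We discuss consequences and earlier work below, and state in Section 1.3 the geometric result, Theorem 3, on which Theorem 1 rests. The three theorems are proved in Sections 2, 3 and 4, respectively.

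### 1.1 Bounded and Unbounded Polyhedra

In the reduction of Khachiyan et al. [2005] a new vertex encodes a satisfying assignment together with one true literal from each clause. A small change removes the second choice.

**Proposition 1** *Given a possibly unbounded polyhedron and a list promised to contain all but at most one of its vertices, it is NP-hard under randomized reductions to decide whether a vertex is missing.*

**Proof:** By Valiant and Vazirani [1986], satisfiability is hard in this sense for CNFs with at most one satisfying assignment. Add the clause $x\vee\bar x$ for every variable $x$. Write each clause $\ell_1\vee\ell_2\vee\ell_3\vee\cdots$ as the disjunction of the mutually exclusive terms $\ell_1,\ \bar\ell_1\ell_2,\ \bar\ell_1\bar\ell_2\ell_3,\dots$

For each occurrence of a literal in a term we use the gadget of Khachiyan et al. It has two nodes $\alpha,\beta$ joined in both directions by arcs of weight $-2$, and each of these nodes has one further entering arc and one further leaving arc, of weight $1$. These arcs form a *variable passage* $\to\alpha\to\beta\to$ and a *term passage* $\to\beta\to\alpha\to$, both of weight $0$.

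Arrange one stage for each variable and one for each clause in series, and close the ring by an arc of weight $-2$. The stage of $x$ consists of two parallel paths, obtained by concatenating the variable passages of all occurrences of $x$, and of $\bar x$. The stage of a clause has one path for each term, obtained by concatenating the term passages of its occurrences.

A simple cycle other than a 2-cycle $\alpha\beta\alpha$ collects weight at least $2$ in a gadget, unless it avoids the gadget or uses exactly one passage. So if it is negative, it goes around the ring along one path of each stage. Declare the literals of the chosen variable paths false. Since the cycle is simple, all chosen terms are true. Conversely, a satisfying assignment makes exactly one term of each clause true, and so yields exactly one such cycle.

Finally, the vertices of the polyhedron of nonnegative circulations of total weight $-1$ correspond to the negative cycles. We list those given by the 2-cycles. □

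Corollary 1 shows that no construction of this kind is available for polytopes.

**Corollary 2** *Unless all problems in NP have randomized quasi-polynomial algorithms, there is no polynomial transformation of CNFs into pairs $(P,X)$, with $P$ a polytope, under which unsatisfiable CNFs give $X=V$ and uniquely satisfiable ones give a positive and at most polylogarithmic number of new vertices.* □

### 1.2 Vertex Enumeration and Related Problems

Output-polynomial algorithms are known for simple polytopes [Avis and Fukuda, 1992], simplicial polytopes [Bremner et al., 1998], network polyhedra [Provan, 1994], covering polyhedra of totally unimodular 0/1 matrices [Elbassioni and Makino, 2017], and polytopes of bounded branch-width [Reimers and Stougie, 2014]. The standard general methods need superpolynomial time [Avis et al., 1997, Bremner, 1999]. Joswig and Ziegler [2004] reduced the general problem to a homology computation; see also the survey of Kaibel and Pfetsch [2003]. We know of no earlier quasi-polynomial bound for arbitrary polytopes, even with a single vertex missing.

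Two neighboring problems are coNP-complete. One is the containment of a polytope given by inequalities in one given by points [Freund and Orlin, 1985]. The other is the equality of the two standard representations of a finite closure system [Babin, 2026].

The result closest to Theorem 2 is the polynomial algorithm of Bussieck and Lübbecke [1998] for 0/1 polytopes. It relies on the fact that fixing a coordinate defines a face, which fails as soon as a third value is allowed. Boundedness is needed here too, since generating the vertices of 0/1 polyhedra is NP-hard [Boros et al., 2011]. Both of our algorithms borrow from the dualization algorithm of Fredman and Khachiyan [1996] the idea of branching on a frequent element.

Corollary 1 carries over to the usual equivalent forms of the problem.

**Corollary 3** *A list promised to miss at most polylogarithmically many members can be completed in quasi-polynomial time for each of the following families:*

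- *the facets of a polytope given by its vertices;*
- *the vertices and extreme rays, taken together, of a pointed polyhedron given by inequalities;*
- *the minimal subsets of a given finite set $\mathcal A\subseteq\mathbb Q^d$ whose convex hull contains the origin.*

**Proof:** Apply Corollary 1, respectively, to the polar polytope, to a bounded section of the homogenizing cone, and to $\{\lambda\ge0\mid\sum_{a\in\mathcal A}\lambda_aa=0,\ \sum_a\lambda_a=1\}$. □

### 1.3 The Neighborhood of a Vertex

Let us assume $|V|\ge2$. We identify a point $x$ with $(x,1)\in\mathbb R^{d+1}$, and each inequality with the linear form giving its slack. If $\mathcal F$ is the family of these forms, then $\operatorname{cone}(V)=\{x\mid f(x)\ge0\text{ for all }f\in\mathcal F\}$.

Fix a vertex $s$. A set $Z\subseteq V\setminus\{s\}$ is *admissible* if some linear form $y$ satisfies
$$y(s)=-1,\qquad y\ge0\ \text{ on }V\setminus\{s\},\qquad y=0\ \text{ on }Z. \tag{1}$$
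In other words, $Z$ lies in a face of the convex hull of the other vertices that can be seen from $s$. The empty set is admissible. We write
$$\mathcal F_Z=\{f\in\mathcal F\mid f=0\text{ on }Z\},\qquad \mathcal F_Z^+=\{f\in\mathcal F_Z\mid f(s)>0\}.$$
Thus $\mathcal F_Z^+=\emptyset$ if and only if $s$ belongs to the smallest face of $P$ containing $Z$.

**Lemma 1** *Every member of an admissible set is a neighbor of $s$.*

**Proof:** Let $y$ satisfy (1), and suppose that $v\in Z$ is not a neighbor of $s$. Then $s+v=\alpha s+\beta v+w$, where $\alpha,\beta\ge0$ and $w$ is a nonzero nonnegative combination of the remaining vertices. Applying $y$ gives $\alpha\ge1$. Hence $(1-\beta)v=(\alpha-1)s+w$, and $v$ is not a vertex. □

The next theorem says that if $Z$ can be made inadmissible in many nearly independent ways, then a single admissible step removes a sizable part of $\mathcal F_Z^+$.

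**Theorem 3** *There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ be an integer with $|V|,|\mathcal F|\le2^\Lambda$, and let $Z$ be admissible with $\mathcal F_Z^+\ne\emptyset$. Let $Z_1,\dots,Z_{2\Lambda^{27}}$ be subsets of $V\setminus\{s\}$ such that no $Z\cup Z_\ell$ is admissible, and every $f\in\mathcal F_Z$ vanishes identically on all but at most $\Lambda$ of them. Then there is a vertex $v$ such that $Z\cup\{v\}$ is admissible and at least $\Lambda^{-145}|\mathcal F_Z^+|$ forms of $\mathcal F_Z^+$ are positive on $v$.*

It has a consequence involving only the face lattice.

**Corollary 4** *Let $s$ be a vertex of a polytope with at most $N$ vertices and at most $N$ facets. Then $s$ lies in the smallest face containing some $O(\log^{146}N)$ of its neighbors, or there are $O(\log^{28}N)$ facets such that every vertex other than $s$ lying on all of them is a neighbor of $s$.*

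**Proof:** Take the polytope full-dimensional, let $\mathcal F$ consist of its facet forms, and put $\Lambda=\max(\Lambda_0,\lceil\log_2N\rceil)$ and $M=2\Lambda^{27}$. We may assume that $s$ has non-neighbors. By the minimax theorem, one of two cases occurs.

In the first case there is a distribution on $\mathcal F$ such that, for each non-neighbor $v$, we have $f(v)>0$ with probability at least $1/M$. A greedy choice of at most $M\ln N+1$ facets then excludes all non-neighbors.

In the second case there is a distribution on the non-neighbors such that, for each $f\in\mathcal F$, we have $f(v)>0$ with probability at most $1/M$. Draw $M$ non-neighbors independently. A given form is positive on $\Lambda$ or more of them with probability at most $1/\Lambda!$, so for some outcome no form is. By Lemma 1 the corresponding singletons satisfy the hypothesis of Theorem 3 for every admissible $Z$. Starting from $Z=\emptyset$, at most $\Lambda^{145}\ln N+1$ applications of the theorem make $\mathcal F_Z^+$ empty. □

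Figiel et al. [1977] showed that the dimension of a centrally symmetric polytope with at most $N$ vertices and facets is $O(\log^2N)$. No such bound holds without symmetry, and Corollary 4 may be viewed as a local substitute. Our proof shares with theirs the use of union bounds over both vertices and facets.

## 2 Proof of Theorem 1

In this section we derive Theorem 1 from Theorem 3. Put $\Lambda=\max(\Lambda_0,\lceil\log_2N\rceil)$, where $\Lambda_0$ is taken sufficiently large.

Let $\mathcal H$ be a family of at most $N$ subsets of a set $U$, with $|U|\le N$. Repetitions are allowed, and not all members are empty. Let $\tau$ be the least power of $2$ that bounds their sizes, and call a member *large* if it has more than $\tau/2$ elements.

**Lemma 2** *For every integer $M\ge1$ we can find in time $N^{O(\Lambda)}$ either*

*(i) an element contained in at least a fraction $1/(8M)$ of the large sets, or*

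*(ii) disjoint sets $Z_1,\dots,Z_M\subseteq U$, each meeting at least a fraction $1/(8M)$ of the large sets, whose union has at most $\Lambda$ elements in every member of $\mathcal H$.*

**Proof:** Choose a prime $p\in[2N,4N]$ and identify $U$ with a subset of $\mathbb F_p$. For a random polynomial $\psi$ of degree less than $\Lambda$ over $\mathbb F_p$, let
$$Z^*=\{u\in U\mid\psi(u)\in\{0,\dots,\lceil p/\tau\rceil-1\}\}.$$
The events $u\in Z^*$ are $\Lambda$-wise independent, and their common probability lies in $[1/\tau,2/\tau]$.

The probability that some member of $\mathcal H$ contains $\Lambda$ elements of $Z^*$ is at most $N2^\Lambda/\Lambda!\le1/12$. The intersection of $Z^*$ with a large set has expected size $\mu\ge1/2$ and second moment at most $\mu+\mu^2$, so it is nonempty with probability at least $1/3$. Hence some $Z^*$ has fewer than $\Lambda$ elements in every member and meets at least a quarter of the large sets. We find it by trying all $\psi$.

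Suppose that (i) fails. Form the sets $Z_\ell$ one after another, adding unused elements of $Z^*$ to the current set until it meets a fraction $1/(8M)$ of the large sets. Each set then meets less than a fraction $1/(4M)$, so $Z^*$ is not exhausted before $M$ sets are formed. □

Both algorithms modify a family only by shrinking or deleting its members. Call such a modification a *reduction* if it deletes at least a fraction $1/(8M)$ of the currently large sets. The parameter $\tau$ never increases, and while it stays the same, no set becomes large. Therefore
$$\text{there are at most }O(M\Lambda^2)\text{ reductions.} \tag{2}$$

For a nonempty $Z\subseteq X$, let $F(Z)$ and $G(Z)$ be the smallest faces of $P$ and of $\operatorname{conv}(X)$ containing $Z$. We call $Z$ *revealing* if $F(Z)\not\subseteq\operatorname{aff}G(Z)$.

**Lemma 3** *In polynomial time we can test whether $Z$ is revealing and, if it is, find a new vertex. If $s$ is new, $Z\subseteq X$ is admissible and $\mathcal F_Z^+=\emptyset$, then $Z$ is revealing.*

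**Proof:** Both faces can be computed by linear programming. So can a point $x\in F(Z)\setminus\operatorname{aff}G(Z)$, if there is one. The barycenter $\bar z$ of $Z$ is in the relative interior of $F(Z)$, so we can find $x'\in P$ with $\bar z$ strictly between $x$ and $x'$. The points $x$ and $x'$ cannot both lie in $\operatorname{conv}(X)$, since then both would lie in $G(Z)$. Writing each as a convex combination of vertices of $P$, which takes polynomial time [Grötschel et al., 1988], we obtain a new vertex.

For the second claim, note that $Z\ne\emptyset$ and $s\in F(Z)$. A form satisfying (1) vanishes on $G(Z)$ but not on $s$. □

It suffices to prove the theorem for $k=0$. Indeed, let $s$ have at most $k$ new neighbors. For each of them choose an inequality that is tight at $s$ and not at this neighbor. In the face defined by these inequalities, all neighbors of $s$ are listed. We try all faces defined by at most $k$ inequalities, replacing $N$ by $2N$ to account for the added equations.

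So let $s$ be a new vertex all of whose neighbors are listed. By Lemma 1, all admissible sets are contained in $X$.

The algorithm first computes, for each $f\in\mathcal F$, a vertex maximizing $f$. If one of these is new, we are done. Otherwise $|V|\ge2$, and every $f\in\mathcal F$ that is positive on $s$ is also positive on another vertex.

Next the algorithm searches a tree whose nodes are pairs $(Z,U)$ of subsets of $X$, with root $(\emptyset,X)$. At each node with $Z\ne\emptyset$ it tests whether $Z$ is revealing. To the node we associate the family
$$\mathcal H(Z,U)=\big(\{v\in U\mid f(v)>0\}\big)_{f\in\mathcal F_Z}.$$
If all its members are empty, the node is a leaf. Otherwise we apply Lemma 2 with $M=2\Lambda^{27}$ and create the following children:

- a *paid* child $(Z\cup\{v\},U)$ for every $v\in X$;
- in case (i), with element $u$, the *free* child $(Z,U\setminus\{u\})$;
- in case (ii), the *paid* children $(Z\cup Z_\ell,U)$, $\ell=1,\dots,M$.

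We explore all paths with at most $D=2\Lambda^{146}$ paid steps. A node has at most $2N$ paid children and at most one free child, and a path has at most $N$ free steps. Hence $N^{O(D)}$ nodes are visited, which gives the claimed running time.

It remains to show that a revealing set is reached. Call a node *good* if $Z$ is admissible and $U$ contains every $v$ for which $Z\cup\{v\}$ is admissible. The root is good. A paid child of a good node is good whenever its first component is admissible.

Consider a good node with $\mathcal F_Z^+\ne\emptyset$. Let us first check that it is not a leaf. Take $f\in\mathcal F_Z^+$ and a form $y$ satisfying (1). Let $\lambda$ be the least value of $y(v)/f(v)$ over the vertices $v\ne s$ with $f(v)>0$. After scaling, $y-\lambda f$ shows that $Z\cup\{v\}$ is admissible for a minimizing $v$. So $v\in U$, and the set associated with $f$ is nonempty.

We now choose a good child. In case (i), if $Z\cup\{u\}$ is admissible, we take the corresponding paid child, and this step is a reduction. Otherwise the free child is good. In case (ii), if some $Z\cup Z_\ell$ is admissible, we take that child, and this step is again a reduction. Otherwise Theorem 3 applies, and gives a good paid child in which $|\mathcal F_Z^+|$ is multiplied by at most $1-\Lambda^{-145}$.

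By (2), the resulting path contains $O(\Lambda^{29})$ reductions. Since $\mathcal F_Z^+$ never grows, it contains at most $\Lambda^{146}+1$ paid steps of the last kind. So within $D$ paid steps it reaches a good node with $\mathcal F_Z^+=\emptyset$, and Lemma 3 yields a new vertex. □

## 3 Proof of Theorem 2

We use the same search with the roles of vertices and inequalities exchanged, and a linear program takes the place of Theorem 3. Let $N=m+|X|$, define $\Lambda$ as before, and put $M=\Lambda K+1$.

A node is now a pair $(Z,U)$ of subsets of $\mathcal F$, and the root is $(\emptyset,\mathcal F)$. Let $P_Z$ be the face on which all forms of $Z$ vanish, and let
$$\mathcal H(Z,U)=\big(\{f\in U\mid f(v)>0\}\big)_{v\in X\cap P_Z}.$$
If $P_Z$ is nonempty and contains no listed vertex, we return one of its vertices. Otherwise, if the family has no nonempty member, the node is a leaf. In the remaining case we apply Lemma 2.

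- In case (i), with form $f$, we create the paid child $(Z\cup\{f\},U)$ and the free child $(Z,U\setminus\{f\})$.
- In case (ii), we find a vertex of $P_Z$ maximizing the sum of the forms in $Z_1\cup\dots\cup Z_M$. If it is new, we return it. Otherwise we create the paid children $(Z\cup Z_\ell,U)$.

Every paid step is a reduction. By (2), a path has $O(K\Lambda^3)$ paid steps, so the whole tree has $N^{O(K\Lambda^3)}$ nodes.

Suppose that a new vertex $s$ exists. Call a node *good* if $s\in P_Z$ and $U$ contains all forms vanishing on $s$. The root is good. A good node is not a leaf, since for every listed vertex $v$ some form vanishes on $s$ and not on $v$.

A good node at which nothing is returned has a good child. In case (i), this is the paid child if $f(s)=0$, and the free child otherwise. In case (ii), the maximum is attained at a listed vertex, so it is at most $\Lambda K$. Since the nonzero slacks of $s$ are at least $1$, at most $\Lambda K$ forms in $Z_1\cup\dots\cup Z_M$ are positive on $s$. Hence $s\in P_{Z\cup Z_\ell}$ for some $\ell$.

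As the tree is finite, a new vertex is returned. Consequently, if the search returns nothing, then $X=V$. □

## 4 Proof of Theorem 3

Assuming that the theorem fails, we shall define a bounded potential that measures how unevenly the forms of $\mathcal F_Z$ weigh the neighbors of $s$. We then show that it can be increased too many times. This use of uniform convexity is familiar from the theory of martingales in Banach spaces [Pisier, 1975].

We need three known inequalities. For independent symmetric random variables with $|X_j|\le c_j$, Hoeffding [1963] gives
$$\Pr\Big[\big|\textstyle\sum_jX_j\big|>t\|c\|_2\Big]\le2e^{-t^2/2}.$$
For a uniformly random sign vector $\xi$, Khintchine's inequality gives $\mathbb E|\langle\xi,x\rangle|\ge\|x\|_2/2$ (see Szarek [1976] for the best constant). For $1<q\le2$, Ball et al. [1994] give
$$2\|x\|_q^2+2\|x'\|_q^2\ \ge\ \|x+x'\|_q^2+(q-1)\|x-x'\|_q^2. \tag{3}$$

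Throughout, $\Lambda$ is sufficiently large, and
$$\varepsilon=\Lambda^{-3},\quad\delta=\Lambda^{-12},\quad\eta=\Lambda^{-25},\quad M=\Lambda^{26},\quad n=\Lambda^{52},\quad p=\Lambda^{65},\quad\kappa=\Lambda^{-145}.$$

We work in the quotient of $\mathbb R^{d+1}$ by the span of $Z$, keeping the names of the vertices. Put $V'=V\setminus\{s\}$, $Q=\operatorname{cone}(V')$ and $C=\operatorname{cone}(V)$. In the quotient we have
$$C=\{x\mid f(x)\ge0\text{ for all }f\in\mathcal F_Z\},$$
because a large multiple of $\sum_{v\in Z}v$ repairs all the other inequalities. Call a form *valid* if it is nonnegative on $C$. By Farkas' lemma, the valid forms are the nonnegative combinations of $\mathcal F_Z$. We scale each $f\in\mathcal F_Z^+$ so that $f(s)=1$.

Let $Y$ be the nonempty polyhedron of forms satisfying (1). Call $v\in V'$ *visible* if some member of $Y$ vanishes on it, that is, if $Z\cup\{v\}$ is admissible. Our assumption is that on each visible vertex less than a fraction $\kappa$ of the forms in $\mathcal F_Z^+$ are positive.

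Let $z_\ell=\sum_{v\in Z_\ell}v$. If we keep a random set of $M$ of the $2\Lambda M$ indices, a given form vanishes on all the kept $z_\ell$ with probability at least $1/2$. So, after renumbering, there is a subfamily $\mathcal F^0\subseteq\mathcal F_Z^+$ of at least half the size whose members vanish on $z_1,\dots,z_M$. Then
$$\text{on each visible vertex at most a fraction }2\kappa\text{ of }\mathcal F^0\text{ is positive.} \tag{4}$$

**The pieces.** Since $Z\cup Z_\ell$ is not admissible, $y'(z_\ell)>0$ for all $y'\in Y$. A linear function bounded below on a polyhedron attains its minimum, so these values are bounded away from zero. The image of $Y$ under $y'\mapsto(y'(z_\ell))_\ell$ is closed, and hence $\prod_{\ell=1}^My'(z_\ell)$ attains its minimum at some $y\in Y$. Fix this $y$. Rescale the vectors $z_\ell$ so that $y(z_\ell)=1/M$, and put $z=\sum_\ell z_\ell$.

For a uniformly random $\omega\in\{-1,1\}^M$, let $\bar\omega$ be the mean of its components, and let
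$$z(\omega)=\sum_\ell(1+\varepsilon\omega_\ell)z_\ell,\qquad\mu(\omega)=\min_{y'\in Y}y'(z(\omega)),\qquad R(\omega)=s+\frac{z(\omega)}{\mu(\omega)}.$$
By the inequality of arithmetic and geometric means and the choice of $y$, we have $\mu(\omega)\ge\prod_\ell(1+\varepsilon\omega_\ell)^{1/M}$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
$$1+\varepsilon\bar\omega-\varepsilon^2\ \le\ \mu(\omega)\ \le\ y(z(\omega))=1+\varepsilon\bar\omega.$$
Since $\mathbb E|\bar\omega|\le M^{-1/2}\le\varepsilon$, it follows that
$$\mathbb E\Big|\frac1{\mu(\omega)}-1\Big|\le4\varepsilon^2,\qquad y(R(\omega))\le2\varepsilon^2,\qquad\frac{1+\varepsilon\omega_\ell}{\mu(\omega)}\le2. \tag{5}$$

By the definition of $\mu(\omega)$, every form that is nonnegative on $V'$ is nonnegative on $R(\omega)$. Thus $R(\omega)=\sum_{v\in V'}c_v(\omega)v$ with $c_v(\omega)\ge0$. A minimizer in the definition of $\mu(\omega)$ vanishes on $R(\omega)$, so only visible vertices occur in this sum. For each visible $v$ we define the *piece* $r_v=\mathbb E[c_v(\omega)]\,v$. By (5),
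$$R:=\sum_vr_v=s+\sum_\ell t_\ell z_\ell\quad\text{with }0\le t_\ell\le2,\qquad y(R)\le2\varepsilon^2. \tag{6}$$

Let $f\in\mathcal F_Z^+$. The form $y+f$ is nonnegative on $V'$ and vanishes on $s$, so it is valid. (Here it is essential that $y$ is negative on a single vertex.) We can therefore fix a representation
$$y+f=\sum_gd_{fg}\,g,\qquad d_{fg}\ge0,$$
where $g$ runs over the forms of $\mathcal F_Z$ vanishing on $s$. For such $g$, let $u_g\in\mathbb R^M$ have the components $g(z_\ell)/g(z)$, with $u_g=0$ if $g(z)=0$. Define a linear map into $\mathbb R^M$ by
$$\Gamma_f(x)=\sum_gd_{fg}\,g(x)\,u_g.$$
Clearly,
$$\Gamma_f(s)=0,\qquad\text{and for }x\in C:\quad\Gamma_f(x)\ge0,\quad\|\Gamma_f(x)\|_1\le y(x)+f(x). \tag{7}$$
The $\ell$th component of $\Gamma_f(z)$ is $1/M+f(z_\ell)$, and $\Gamma_f(R)\le2\Gamma_f(z)$ by (6). Hence
$$\|\Gamma_f(R)\|_2\le2M^{-1/2}+2f(z). \tag{8}$$
So $\Gamma_f(R)$ is thinly spread when $f(z)$ is small. The next lemma shows that the images of the individual pieces are much more concentrated.

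**Lemma 4** *For every $f\in\mathcal F_Z^+$ we have $\sum_v\|\Gamma_f(r_v)\|_2\ge\Lambda^{-5}/2$.*

**Proof:** Put $\gamma=(y+f)(z)\ge1$. Each $g$ is positive on at most $\Lambda$ of the $z_\ell$, so $\sum_\ell g(z_\ell)^2\ge g(z)^2/\Lambda$. Therefore
$$\mathbb E\langle\omega,\Gamma_f(z(\omega))\rangle=\varepsilon\sum_{g:\,g(z)>0}d_{fg}\sum_\ell\frac{g(z_\ell)^2}{g(z)}\ \ge\ \frac{\varepsilon\gamma}\Lambda.$$
We have $\Gamma_f(R(\omega))=\Gamma_f(z(\omega))/\mu(\omega)$, and by (5) and (7) both $\Gamma_f(R(\omega))$ and $\Gamma_f(z(\omega))$ have $\ell_1$-norm at most $2\gamma$. Thus (5) gives
$$\mathbb E\langle\omega,\Gamma_f(R(\omega))\rangle\ge(\varepsilon/\Lambda-8\varepsilon^2)\gamma.$$

By Hoeffding's inequality, $|\langle\omega,\Gamma_f(v)\rangle|\le\Lambda\|\Gamma_f(v)\|_2$ holds for all $v\in V'$ simultaneously, except with probability at most $2^{\Lambda+1}e^{-\Lambda^2/2}\le\varepsilon^2$. The same expectation is therefore at most
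$$\Lambda\,\mathbb E\sum_vc_v(\omega)\|\Gamma_f(v)\|_2+2\varepsilon^2\gamma=\Lambda\sum_v\|\Gamma_f(r_v)\|_2+2\varepsilon^2\gamma.$$
Since $\varepsilon/\Lambda-10\varepsilon^2\ge\Lambda^{-4}/2$, the claim follows. □

**The classes.** We now use (4) to divide the pieces into many classes, so that every form is concentrated on a few of them, apart from a remainder class.

**Lemma 5** *There are a valid form $a$ with $a(s)=1$ and $a(z)=0$, and a partition $I_0,I_1,\dots,I_p$ of the visible vertices, such that the sums $R_i=\sum_{v\in I_i}r_v$ satisfy:*

*(i) $a(R_0)\le\delta$, and $a(R_i)\le1/p$ for $i\ge1$;*

*(ii) for every $f\in\mathcal F_Z^+$ there is a set $S_f\subseteq\{1,\dots,p\}$ with $|S_f|\le2\Lambda$ and $\sum_{i\ge1,\,i\notin S_f}f(R_i)\le\delta f(R)$.*

**Proof:** Draw $a_1,\dots,a_p$ independently and uniformly from $\mathcal F^0$, and let $a$ be their mean. For $i\ge1$, let $I_i$ consist of the visible vertices on which $a_i$ is positive and all other $a_j$ vanish. Let $I_0$ contain the rest. By (6), $a_i(R)=1$, so $a(R_i)\le1/p$ for $i\ge1$.

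Given $a_i$, by (4) another $a_j$ is positive on a fixed visible vertex with probability at most $2\kappa p$. Hence $\mathbb E\,a(R_0)\le2\kappa p$, and (i) fails with probability at most $2\kappa p/\delta<1/2$.

For $f\in\mathcal F_Z^+$, let $S_f$ be the set of those $i$ for which $\sum_{v:\,a_i(v)>0}f(r_v)>\delta f(R)/p$. This sum has expectation at most $2\kappa f(R)$. So the events $i\in S_f$ are independent and have probability at most $2\kappa p/\delta$, and
$$\Pr\big[|S_f|\ge2\Lambda\big]\le(2\kappa p^2/\delta)^{2\Lambda}=(2\Lambda^{-3})^{2\Lambda}.$$
There are at most $2^\Lambda$ forms, so (ii) also fails with probability less than $1/2$. □

**The potential.** Let $q=1+1/\Lambda$. For vectors with at most $2^\Lambda$ components, Hölder's inequality gives $\|x\|_1/2\le\|x\|_q\le\|x\|_1$. For nonnegative vectors of this kind we put
$$\varphi(x)=\|x\|_q^2/\|x\|_1,\qquad\varphi(0)=0.$$

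**Lemma 6** *The function $\varphi$ is positively homogeneous and subadditive, and $0\le\varphi(x)\le\|x\|_1$. For $x,x'\ge0$ and $\rho\ge0$ we have $|\varphi(x)-\varphi(x')|\le3\|x-x'\|_1$ and*
$$\varphi(x)+\varphi(x')\ \ge\ \varphi(x+x')+\frac{2\rho\|x-x'\|_1-\rho^2\|x+x'\|_1}{4\Lambda}-\big|\|x\|_1-\|x'\|_1\big|. \tag{9}$$

**Proof:** Subadditivity follows from the triangle and Cauchy–Schwarz inequalities. The Lipschitz bound holds because the partial derivatives of $\alpha^2/\beta$ are bounded by $2$ and $1$ in the region $0\le\alpha\le\beta$.

For (9), let $\sigma=\|x+x'\|_1>0$ and $\Delta=|\|x\|_1-\|x'\|_1|$. Then $|\varphi(x)-2\|x\|_q^2/\sigma|\le\Delta\|x\|_1/\sigma$, and similarly for $x'$. By (3),
$$\varphi(x)+\varphi(x')\ge\frac{2\|x\|_q^2+2\|x'\|_q^2}\sigma-\Delta\ge\varphi(x+x')+\frac{\|x-x'\|_1^2}{4\Lambda\sigma}-\Delta.$$
It remains to use $t^2/\sigma\ge2\rho t-\rho^2\sigma$. □

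For a valid form $h$, let $h^{(i)}=(h(r_v))_{v\in I_i}$, and define
$$\Phi(h)=\sum_{i=1}^p\varphi(h^{(i)}),\qquad\Phi^*(h)=\max\Big\{\sum_{f\in\mathcal F_Z}\lambda_f\Phi(f)\ \Big|\ \lambda\ge0,\ \sum_f\lambda_ff=h\Big\}.$$
By Lemma 6,
$$0\le\Phi(h)\le\Phi^*(h)\le h(R). \tag{10}$$
In particular the linear program defining $\Phi^*$ is bounded. The function $\Phi^*$ is positively homogeneous and superadditive. Note also that $a+\theta y$ is valid for $0\le\theta\le1$.

**Lemma 7** *If $0\le\theta\le\Lambda^{-13}$ and $\theta'=\theta+(1-\theta)\eta$, then*
$$\Phi^*(a+\theta'y)\ge\Phi^*(a+\theta y)+\Lambda^{-11}/500.$$

**Proof:** Let $\lambda$ be optimal for $a+\theta y$. Evaluating at $s$ shows that $\sum_{f\in\mathcal F_Z^+}\lambda_f=1-\theta$. Let $f$ be a random member of $\mathcal F_Z^+$, chosen with probability $\lambda_f/(1-\theta)$. Then, using (6) for the last inequality,
$$\mathbb Ef(x)\le2\big(a(x)+\theta y(x)\big)\ \text{ for }x\in Q,\qquad\mathbb Ef(z)\le2\theta,\qquad\mathbb Ef(R)\le2. \tag{11}$$

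Take independent copies $f_1,\dots,f_n$ of $f$, and independent uniform sign vectors $\xi_1,\dots,\xi_n\in\{-1,1\}^M$. Define the forms
$$B=\frac1n\sum_jf_j+\eta y,\qquad w_j(x)=\langle\xi_j,\Gamma_{f_j}(x)\rangle,\qquad W=\frac1n\sum_jw_j.$$
The form $B$ is valid. We claim that, for any fixed $f_1,\dots,f_n$, both $B+W$ and $B-W$ are valid with probability at least $1-\delta$.

Both take the value $1-\eta$ at $s$. For $v\in V'$, by (7) we can write $w_j(v)=\tau_j\cdot(f_j(v)+y(v))$ with independent symmetric $\tau_j\in[-1,1]$. Then
$$(B\pm W)(v)=\frac1n\sum_j(1\pm\tau_j)f_j(v)+\Big(\eta\pm\frac1n\sum_j\tau_j\Big)y(v).$$
This is nonnegative if $|\sum_j\tau_j|\le\eta n$. Since $n\eta^2=\Lambda^2$, the probability that this condition fails for some $v$ is at most $2^{\Lambda+1}e^{-\Lambda^2/2}\le\delta$, as claimed.

Let $W'=W$ if both forms are valid, and $W'=0$ otherwise. We have the identity
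$$a+\theta'y=\sum_{g\in\mathcal F_Z\setminus\mathcal F_Z^+}\lambda_gg+(1-\theta)\,\mathbb E\,\frac{(B+W')+(B-W')}2.$$
By the superadditivity of $\Phi^*$ and (10), it is therefore enough to prove
$$\mathbb E\,\frac{\Phi(B+W')+\Phi(B-W')}2\ \ge\ \mathbb E\,\Phi(f)+\Lambda^{-11}/400. \tag{12}$$

Apply (9) to the vectors $\frac12(B\pm W')^{(i)}$ and sum over $i=1,\dots,p$. This gives
$$\frac{\Phi(B+W')+\Phi(B-W')}2\ \ge\ \Phi(B)+\frac{2\rho T_1-\rho^2B(R)}{4\Lambda}-T_2, \tag{13}$$
where
$$T_1=\sum_{i=1}^p\sum_{v\in I_i}|W'(r_v)|,\qquad T_2=\sum_{i=1}^p|W'(R_i)|.$$

To estimate these terms, we first show that the sampled forms hardly overlap. Let
$$J_j=\bigcup_{j'\ne j}S_{f_{j'}},\qquad O_j=S_{f_j}\setminus J_j,\qquad\sigma_j=f_j(R)-\sum_{i\in O_j}f_j(R_i).$$
The sets $O_j$ are pairwise disjoint. By Lemma 5(ii),
$$\sigma_j\le\delta f_j(R)+f_j\Big(R_0+\sum_{i\in J_j}R_i\Big).$$
The set $J_j$ is independent of $f_j$, and $|J_j|/p\le2\Lambda n/p=2\delta$. So (11) and Lemma 5(i) give
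$$\mathbb E\sigma_j\le2\delta+2\big(\delta+2\delta+\theta y(R)\big)\le10\delta. \tag{14}$$

*The term $\Phi(B)$.* For $i\in O_j$, the $\ell_1$-distance between $B^{(i)}$ and $f_j^{(i)}/n$ is $\eta y(R_i)+\frac1n\sum_{j'\ne j}f_{j'}(R_i)$. The sum of these distances over all $j$ and all $i\in O_j$ is at most $\eta+\frac1n\sum_j\sigma_j$. Moreover, $\sum_{i\in O_j}\varphi(f_j^{(i)})\ge\Phi(f_j)-\sigma_j$. The Lipschitz bound of Lemma 6 and (14) yield
$$\mathbb E\,\Phi(B)\ge\mathbb E\,\Phi(f)-40\delta-3\eta. \tag{15}$$

*The term $T_1$.* Fix $f_1,\dots,f_n$, and let $v\in I_i$ with $i\in O_j$. The variables $w_1(r_v),\dots,w_n(r_v)$ are independent with mean zero. By the inequalities of Jensen and Khintchine,
$$\mathbb E_\xi|W(r_v)|\ge\frac1n\,\mathbb E_\xi|w_j(r_v)|\ge\frac{\|\Gamma_{f_j}(r_v)\|_2}{2n}.$$
By (7), the pieces outside the classes of $O_j$ contribute at most $\sigma_j+y(R)$ to the sum in Lemma 4. Also, $\sum_v|W(r_v)|\le\frac1n\sum_jf_j(R)+y(R)$, so replacing $W$ by $W'$ loses at most $3\delta$ in expectation. Hence
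$$\mathbb ET_1\ge\tfrac12\big(\Lambda^{-5}/2-10\delta-2\varepsilon^2\big)-3\delta\ge\Lambda^{-5}/5. \tag{16}$$

*The term $T_2$.* Put $e_{ij}=2M^{-1/2}+2f_j(z)$ if $i\in O_j$, and $e_{ij}=f_j(R_i)$ otherwise. Then
$$\|\Gamma_{f_j}(R_i)\|_2\le e_{ij}+y(R_i).$$
For $i\in O_j$ this follows from (8), since $0\le\Gamma_{f_j}(R_i)\le\Gamma_{f_j}(R)$. For the other $i$ it follows from (7). Therefore
$$\mathbb E_\xi|W(R_i)|\le\frac1n\Big(\sum_j\|\Gamma_{f_j}(R_i)\|_2^2\Big)^{1/2}\le\frac1n\sum_je_{ij}+\frac{y(R_i)}{\sqrt n}.$$
Since $|O_j|\le2\Lambda$, we have $\sum_ie_{ij}\le4\Lambda(M^{-1/2}+f_j(z))+\sigma_j$. By (11) and (14),
$$\mathbb ET_2\le4\Lambda(\Lambda^{-13}+2\theta)+10\delta+n^{-1/2}\le23\delta. \tag{17}$$

Finally, $\mathbb EB(R)\le3$. Take $\rho=\Lambda^{-5}/15$ in (13), and insert (15), (16) and (17). The left-hand side of (12) then exceeds $\mathbb E\,\Phi(f)$ by at least
$$\Lambda^{-11}/300-63\delta-3\eta\ \ge\ \Lambda^{-11}/400.$$
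This proves (12), and hence the lemma. □

Let us now start with $\theta=0$. Each application of Lemma 7 increases $\theta$ by at most $\eta=\Lambda^{-25}$, so we can apply it $\Lambda^{12}$ times. We arrive at some $\theta\le\Lambda^{-13}$ with
$$\Phi^*(a+\theta y)\ge\Lambda/500.$$
On the other hand, (6) and (10) give $\Phi^*(a+\theta y)\le a(R)+\theta y(R)\le2$. For large $\Lambda$ this is a contradiction, which completes the proof of Theorem 3. □
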